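# On the Hardness of Graph Pricing: A Short Reduction from Label Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Graph Pricing problem, a seller prices the vertices of a graph. Each edge is a buyer who purchases both endpoints if their total price is within his budget. Khandekar, Kimbrel, Makarychev, and Sviridenko proved that, under the Unique Games Conjecture, the maximum profit is NP-hard to approximate within a factor of $2-\varepsilon$. Lee raised the factor to $4-\varepsilon$ under the same conjecture. Both proofs depend on the invariance principle.

We give a short deterministic reduction from Label Cover whose main tools are Bessel's inequality and the sum of a geometric series. It shows, without any conjecture, that the problem is NP-hard to approximate within $4-\varepsilon$, even on simple unweighted graphs with integer budgets bounded in terms of $\varepsilon$. For bipartite graphs it gives $2-\varepsilon$. The only hardness result we use is the standard one for Label Cover, and under the Unique Games Conjecture even that is unnecessary.

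## 1 Introduction

A seller of software or recordings can serve one more customer at essentially no cost, so her only decision is what to charge. This decision is hard when customers want goods in combination. A high price on one good earns more from some buyers, but it drives away others who would have paid for a second good as well.

We consider *single-minded* buyers who each want two goods. The goods are the vertices of a graph, and a buyer is an edge $e=(u,v)$ with a budget $b_e$. The seller chooses prices $p(v)\ge 0$ to maximize
$$\sum_{e=(u,v):\ p(u)+p(v)\le b_e}\bigl(p(u)+p(v)\bigr).$$
This is the *Graph Pricing* problem.

### 1.1 Related work

Guruswami, Hartline, Karlin, Kempe, Kenyon, and McSherry [8] proved that the problem is APX-hard. Balcan and Blum [4] gave a 4-approximation, and a 2-approximation for bipartite graphs.

Khandekar, Kimbrel, Makarychev, and Sviridenko [10] proved hardness within $2-\varepsilon$ assuming Khot's Unique Games Conjecture [11]. They start from the hardness of Maximum Acyclic Subgraph, due to Guruswami, Manokaran, and Raghavendra [9]. They then use Raghavendra's theorem [16] to shrink exponentially large budgets, and a random construction to remove weights and parallel edges. Both [9] and [16] rest on the invariance principle. The paper [10] also shows that the bipartite case is APX-hard.

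The work closest to ours is that of Lee [12], who obtained the factor $4-\varepsilon$ under the same conjecture. He passes through an intermediate problem, Generalized Max-Dicut. For this problem he composes a dictatorship test with an acyclic digraph of Alon, Bollobás, Gyárfás, Lehel, and Scott [1], in which no directed cut has much more than a quarter of the arcs. The analysis uses low-degree influences, Mossel's Gaussian bounds [13], and estimates of Gaussian noise stability. Lee allows weights and parallel edges, and refers to [10] for their removal.

A 2026 preprint of OpenAI [14] announces a proof of the Unique Games Conjecture. Combined with [12], it already gives the factor $4-\varepsilon$ unconditionally, so our contribution is the proof rather than the factor. A companion preprint [15] treats Vertex Cover directly from Label Cover. We use neither preprint.

### 1.2 Our results and techniques

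We prove that Graph Pricing is NP-hard to approximate within $4-\varepsilon$ on simple unweighted graphs (Theorem 3.5). This contains the main theorem of [10] (Theorem 3.4 there) and Lee's Unique Games hardness theorem for pricing. A small change gives $2-\varepsilon$ for bipartite graphs (Theorem B.1). Both factors match the algorithms of [4].

Several ingredients are borrowed.

- Geometrically spaced budgets, weights inverse to the budgets, and the notion of principal profit come from [10].
- From Lee [12] we take a test in which one endpoint should be free while the other collects the whole budget. We also follow him in arranging long codes [5] and budgets along an acyclic digraph with small directed cuts [1].
- The layered form of Label Cover is due to Dinur, Guruswami, Khot, and Regev [7].

We prove everything we need about these ingredients.

The new step is to let the *price of an item name a label*. In Lee's test, the price encodes a symbol of the long code, and choosing it biases many coordinates of the neighboring code. Controlling that bias is what calls for Gaussian bounds. In our reduction there is one budget for each label, and choosing it fixes a *single* coordinate of the neighboring code. By Bessel's inequality, only a few coordinates can noticeably change the mean of a bounded function when fixed. These coordinates form the list of labels that we decode, and the price at the other endpoint needs no decoding at all. The argument never inverts a constraint, so it applies to Label Cover as well as to unique games.

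The same inequality lets us remove parallel edges deterministically. The budgets are constants from the start.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An instance $\Pi$ of Graph Pricing is a simple unweighted graph with positive integer budgets. Prices are nonnegative reals. We write $\mathrm{profit}_\Pi(p)$ for the profit of the prices $p$, and $OPT_\Pi$ for the optimal profit. A *multigraph instance* may have parallel edges, but no loops.

A *Label Cover* instance $\mathcal L$ consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. Let $\mathrm{val}(\mathcal L)$ be the largest fraction of edges that a labeling satisfies.

**Theorem 2.1** (PCP theorem and parallel repetition [2, 3, 17]). *For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish $\mathrm{val}(\mathcal L)\ge 1-\delta$ from $\mathrm{val}(\mathcal L)\le\delta$.*

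The Unique Games Conjecture is this statement with every $\pi_e$ required to be a bijection. Thus the hypothesis of [10] and [12] includes Theorem 2.1.

We use Bessel's inequality in the following standard form.

**Lemma 2.2.** *Let $A_1,\dots,A_n$ be pairwise independent events of probability $1/q$, where $q\ge2$, and let $g$ be a random variable with values in $[0,B]$. Then*
$$\sum_a\bigl(\mathbb E[g\mid A_a]-\mathbb E g\bigr)^2\le qB^2.$$

*Proof.* The variables $Z_a=q\mathbf 1_{A_a}-1$ are orthogonal, with $\mathbb E Z_a^2=q-1$ and $\mathbb E[gZ_a]=\mathbb E[g\mid A_a]-\mathbb E g$. By Bessel's inequality the sum is at most $(q-1)\,\mathbb E g^2$. □

The next lemma allows us to work with multigraphs.

**Lemma 2.3.** *Given a multigraph instance $\Pi$ with budgets at most $B$, one can compute, deterministically and in time polynomial in $B$ and the size of $\Pi$, a simple instance $\Pi'$ with the same set of budgets and a number $\gamma>0$ such that*
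$$OPT_\Pi\le OPT_{\Pi'}/\gamma\le OPT_\Pi+1.$$
*If $\Pi$ is bipartite, so is $\Pi'$.*

The proof is in Appendix A.

Finally, we need a weighted version of the digraph of Alon et al. [1]. Fix an integer $q\ge2$ and put $k=q^3+q^2\le 2q^3$. Choose $h\in[q^3]$ and a pair $s<t$ in $[q^2]$, uniformly and independently. Let $\mathcal D$ be the distribution of $(i,j)=(h+s,h+t)$. Note that $1\le i<j\le k$.

**Lemma 2.4.** *Every pair has probability at most $2/q^5$ under $\mathcal D$. For all $\mu_1,\dots,\mu_k\in[0,1]$,*
$$\mathbb E_{(i,j)\sim\mathcal D}\bigl[(1-\mu_i)\mu_j\bigr]\le \frac14+\frac1q .$$

*Proof.* Put $r=q^2$. A given pair arises from at most $r-1$ of the $q^3\binom r2$ triples $(h,s,t)$, which proves the first claim. For the second, write
$$(1-\mu_i)\mu_j=\frac{(1-\mu_i)\mu_j+(1-\mu_j)\mu_i}{2}+\frac{\mu_j-\mu_i}{2}.$$
For fixed $h$, let $S=\mu_{h+1}+\dots+\mu_{h+r}$. The mean of the first term over $s<t$ is at most
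$$\frac{(r-S)S}{r(r-1)}\le\frac{r}{4(r-1)}\le\frac14+\frac1{2q}.$$
For fixed $s<t$, the sum $\sum_h(\mu_{h+t}-\mu_{h+s})$ telescopes and is at most $t-s\le q^2$. So the second term has mean at most $1/(2q)$. □

## 3 Reduction from Label Cover

Keep $q$ and $k$ as above, set $\delta=q^{-4}$, and let $\mathcal L$ be a Label Cover instance. Following [7], define *layer* $i\in[k]$ to be $W_i=V^i\times U^{k-i}$. Elements of the layers take labels in $\Sigma^k$. We identify this set with $[R]$, where $R=|\Sigma|^k$.

A *chain* is a sequence of $k$ edges $e_1=(u_1,v_1),\dots,e_k=(u_k,v_k)$ of $\mathcal L$. It determines one element of every layer,
$$w_i=(v_1,\dots,v_i,u_{i+1},\dots,u_k).$$
For $i<j$ it also determines a map $\pi=\pi_{ij}:\Sigma^k\to\Sigma^k$. This map applies $\pi_{e_t}$ in each coordinate $t$ with $i<t\le j$, and leaves the other coordinates unchanged. In a random chain the $k$ edges are independent and uniform.

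**Lemma 3.1** (cf. [7]). *Suppose $\mathrm{val}(\mathcal L)\le\delta$. For all $i<j$ and all maps $\sigma:W_i\to\Sigma^k$ and $\tau:W_j\to\Sigma^k$, a random chain satisfies $\pi(\sigma(w_i))=\tau(w_j)$ with probability at most $\delta$.*

*Proof.* Fix every edge except $e_j$. Then $w_i$ depends only on $u_j$, and $w_j$ only on $v_j$. Hence the $j$th coordinates of $\sigma(w_i)$ and $\tau(w_j)$ define a labeling of $U\cup V$. The equality implies that this labeling satisfies $e_j$. □

We now build a multigraph instance $\Pi$. Let $\Omega=\{0,\dots,q-1\}^R$. For $y\in\Omega$ and $a\in[R]$, let $y^a$ be $y$ with its $a$th coordinate set to $0$. Put
$$b_{i,a}=q^{iR+a},\qquad B=q^{kR}.$$
The numbers $b_{i,a}$ are distinct powers of $q$, and they divide $B$ when $i<k$.

- The *items* of layer $i$ are the pairs $(w,x)\in W_i\times\Omega$.
- Consider the following experiment. Independently choose $(i,j)\sim\mathcal D$, a random chain, and uniform $x,y\in\Omega$. It has $N=q^3\binom{q^2}{2}|E|^kq^{2R}$ equally likely outcomes.
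- For every outcome and every $a\in[R]$, add $B/b_{i,a}$ parallel edges of budget $b_{i,a}$ between the *lower* endpoint $(w_i,x)$ and the *upper* endpoint $(w_j,y^{\pi(a)})$.

For fixed $q$ and $\Sigma$, this takes deterministic polynomial time. Expectations below refer to this experiment. Let $\phi(z)=z$ for $0\le z\le1$ and $\phi(z)=0$ for $z>1$. Then
$$\frac{\mathrm{profit}_\Pi(p)}{NB}=\mathbb E\sum_{a\in[R]}\phi\!\left(\frac{p(w_i,x)+p(w_j,y^{\pi(a)})}{b_{i,a}}\right).\tag{1}$$

Suppose first that a labeling $\sigma$ satisfies at least a $1-\delta$ fraction of the edges of $\mathcal L$. Extend it to the layers coordinate by coordinate. For $w\in W_i$, set
$$p(w,x)=\begin{cases}0,&\text{if }x_{\sigma(w)}=0;\\ b_{i,\sigma(w)},&\text{otherwise.}\end{cases}$$
With probability at least $1-k\delta-1/q\ge1-3/q$, all edges of the chain are satisfied and $x_{\sigma(w_i)}\ne0$. In that case take $a=\sigma(w_i)$. The lower endpoint has price $b_{i,a}$. The upper endpoint has price $0$, since $\pi(a)=\sigma(w_j)$. So this term of (1) equals $1$, and
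$$OPT_\Pi\ge(1-3/q)\,NB.\tag{2}$$

Now consider arbitrary prices $p$. Split each payment in (1) into the amounts paid for the two endpoints. As in [10], we single out one part: the *principal profit* is the part of (1) paid for lower endpoints. We will use twice the following bound on a geometric series. For $z\ge0$ and $\theta>0$,
$$\sum_{n\in\mathbb Z:\ z/q^n\le\theta}z/q^n\le2\theta.\tag{3}$$

**Lemma 3.2.** *The part of (1) paid for upper endpoints is at most $8/q$.*

*Proof.* This part is at most $\mathbb E\sum_a\phi\bigl(p(w_j,y^{\pi(a)})/b_{i,a}\bigr)$. With everything but $y$ fixed, $y^{\pi(a)}$ is distributed as $y$ conditioned on an event of probability $1/q$. We may therefore replace it by $y$ at the cost of a factor $q$. Each pair $(i,j)$ has probability at most $2/q^5$, so we get the bound
$$q\cdot\frac2{q^5}\sum_{j=1}^k\mathbb E\Biggl[\,\sum_{i<j}\sum_a\phi\!\left(\frac{p(w_j,y)}{b_{i,a}}\right)\Biggr].$$
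The $b_{i,a}$ are distinct powers of $q$, so the bracket is at most $2$ by (3). The total is at most $4k/q^4\le8/q$. □

**Lemma 3.3.** *If $\mathrm{val}(\mathcal L)\le\delta$, then the principal profit is at most $1/4+5/q$.*

*Proof.* Call an item $(w,x)$ of layer $i$ *cheap* if $p(w,x)\le q^{iR}$, and let $c(w,x)$ be the indicator of this condition. Let $\ell(w,x)$ be the unique $a\in[R]$ with
$$b_{i,a}/q<p(w,x)\le b_{i,a}.$$
If there is no such $a$, let $\ell(w,x)=1$.

Fix an outcome of the experiment. By (3), the labels $a$ with $p(w_i,x)/b_{i,a}\le1/q$ contribute at most $2/q$ to the principal profit in total. The only other label that can contribute is $a=\ell(w_i,x)$, and it contributes at most $1$. If it does contribute, then the lower endpoint is not cheap, because its price exceeds $b_{i,a}/q\ge q^{iR}$. Moreover, the upper endpoint is cheap, because its price is at most $b_{i,a}\le q^{jR}$. So the principal profit is at most
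$$\frac2q+\mathbb E\Bigl[\bigl(1-c(w_i,x)\bigr)\,c\bigl(w_j,y^{\pi(\ell(w_i,x))}\bigr)\Bigr].\tag{4}$$

For every $w$, define
$$\mu(w)=\mathbb E_y\,c(w,y),\qquad L(w)=\{a\in[R]:\ \mathbb E_y\,c(w,y^a)>\mu(w)+1/q\}.$$
Lemma 2.2, applied to $g=c(w,\cdot)$ and the events $\{y_a=0\}$, gives $|L(w)|\le q^3$. Averaging first over $y$ and then over $x$, we see that (4) is at most
$$\frac3q+\mathbb E\bigl[(1-\mu(w_i))\,\mu(w_j)\bigr]+\Pr\bigl[\pi(\ell(w_i,x))\in L(w_j)\bigr].$$

The pair $(i,j)$ is independent of the chain. Applying Lemma 2.4 to each fixed chain bounds the middle term by $1/4+1/q$.

For the last term, fix $i$, $j$, and $x$. Choose $q^3$ maps $\tau:W_j\to[R]$ whose values at each $w$ cover $L(w)$. Apply Lemma 3.1 to $\sigma=\ell(\cdot,x)$ and each of these maps. By the union bound, the probability is at most $q^3\delta=1/q$. □

Inequality (2) and Lemmas 3.2 and 3.3 together prove the following.

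**Theorem 3.4.** *If $\mathrm{val}(\mathcal L)\ge1-q^{-4}$, then $OPT_\Pi\ge(1-3/q)NB$. If $\mathrm{val}(\mathcal L)\le q^{-4}$, then $OPT_\Pi\le(1/4+13/q)NB$.*

### 3.1 NP-Hardness

**Theorem 3.5.** *For every $\varepsilon\in(0,1)$, Graph Pricing is NP-hard to approximate within a factor of $4-\varepsilon$. This holds under deterministic reductions, for simple unweighted graphs whose budgets are positive integers bounded by a constant depending only on $\varepsilon$.*

*Proof.* Choose $q$ so large that
$$\frac{1-3/q}{1/4+14/q}>4-\varepsilon.$$
Take $\mathcal L$ from Theorem 2.1 with $\delta=q^{-4}$. Then $R$ and $B$ depend only on $\varepsilon$. Construct $\Pi$, and apply Lemma 2.3 to get a simple instance $\Pi'$. Since $NB\ge q$, Theorem 3.4 shows that $OPT_{\Pi'}/(\gamma NB)$ is at least $1-3/q$ in one case of Theorem 2.1, and at most $1/4+14/q$ in the other. A $(4-\varepsilon)$-approximation would distinguish the two cases. □

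## A Proof of Lemma 2.3

As in [10], we replace each vertex by many copies, and recover prices by sampling a copy. In place of their random edges we use inner products over a finite field, a classical source of pseudorandomness (see [6]).

*Proof of Lemma 2.3.* Let $\Pi$ have $m$ edges, and let $P$ be the least prime greater than $\max(3m,B)$. It is at most $2\max(3m,B)$. Give the edges distinct names $\lambda_e\in\mathbb F_P$. Replace each vertex $u$ by the copies $(u,y_0,y)$, where $y_0\in\mathbb F_P$ and $y\in\mathbb F_P^7$. For each edge $e=(u,v)$, join $(u,y_0,y)$ to $(v,z_0,z)$ by an edge of budget $b_e$ whenever
$$y_0+z_0+\langle y,z\rangle=\lambda_e.\tag{5}$$
Call the result $\Pi'$. It is simple because the names are distinct, and it is bipartite if $\Pi$ is. Each edge has exactly $\gamma=P^{15}$ copies. Giving every copy of a vertex the price of its original shows that $OPT_{\Pi'}\ge\gamma\,OPT_\Pi$.

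Conversely, take any prices for $\Pi'$. Cap them at $B$ and round them down to multiples of $1/P$. An edge that paid before still pays, and it loses at most $2/P$. The new prices $p$ take at most $BP+1\le P^2$ values. Define random prices $\tilde p$ for $\Pi$ by giving each vertex the price of an independent, uniformly chosen copy.

Fix an edge $e=(u,v)$ and a value $z_0$, and let $(y_0,y)$ be uniform. For each price value $\alpha$, let $g_\alpha\in[0,B]$ be the payment of $e$ when its endpoints cost $p(u,y_0,y)$ and $\alpha$. For $z\in\mathbb F_P^7$, let $A_z$ be the event (5). These events have probability $1/P$. They are pairwise independent, since $(1,z)$ and $(1,z')$ are linearly independent for $z\ne z'$. Summing Lemma 2.2 over all $\alpha$ gives
$$\sum_z\Bigl(\mathbb E\bigl[g_{p(v,z_0,z)}\mid A_z\bigr]-\mathbb E\,g_{p(v,z_0,z)}\Bigr)^2\le P^2\cdot PB^2\le P^5 .$$
There are $P^7$ values of $z$. By Cauchy–Schwarz, the difference in parentheses has average at most $1/P$.

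Now average over both $z$ and $z_0$. The first term of the difference becomes the average payment of a copy of $e$ under $p$. The second becomes the expected payment of $e$ under $\tilde p$. Summing over $e$ and adding back the rounding loss, we get
$$OPT_{\Pi'}/\gamma\le OPT_\Pi+3m/P\le OPT_\Pi+1.\qquad\square$$

## B Hardness of the bipartite case

The reduction uses $\mathcal D$ only through the two bounds of Lemma 2.4. Another choice of distribution handles bipartite graphs.

**Theorem B.1.** *For every $\varepsilon\in(0,1)$, Graph Pricing on simple unweighted bipartite graphs is NP-hard to approximate within a factor of $2-\varepsilon$, even with budgets bounded in terms of $\varepsilon$.*

*Proof.* Replace $\mathcal D$ by the following distribution, and adjust the number $N$ of outcomes accordingly. Choose $i\in[q^3]$ and an odd $t\in[q^2]$, uniformly and independently, and put $j=i+t$. Every edge of $\Pi$ now joins an odd layer to an even layer, so $\Pi$ is bipartite.

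Each pair still has probability at most $2/q^5$. For $\mu_1,\dots,\mu_k\in[0,1]$ we have $(1-\mu_i)\mu_j\le\frac12+\frac12(\mu_j-\mu_i)$. Telescoping as in Lemma 2.4 gives $\mathbb E[(1-\mu_i)\mu_j]\le 1/2+1/q$.

The arguments of Section 3 therefore apply with $1/2$ in place of $1/4$, and Lemma 2.3 keeps the graph bipartite. The resulting gap is $1-3/q$ versus $1/2+14/q$, and the ratio tends to $2$ as $q$ grows. □
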